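\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Pow}{\mathsf{Pow}}
\newcommand{\eps}{\epsilon}
\newcommand{\shortsection}[1]{\vspace{1ex}\noindent{\bf #1.}}

\title{Convergence of Empirical Concentration:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The concentration function of a distribution limits the adversarial robustness of every imperfect classifier. Mahloujifar, Zhang, Mahmoody and Evans (2019) proposed to estimate it by minimizing the empirical expansion over increasingly rich collections of sets, and their main theorem asserts that the estimate converges almost surely. We give a direct proof in a few lines, which needs no separate generalization theorem, no optimal sets and no iterated limit. The approximation hypothesis has to be understood as the original proof uses it, at mass levels near the target. Assumed at the target level alone, as printed, it makes the theorem false, although only at countably many levels. We also prove the $\ell_\infty$ and $\ell_2$ convergence theorems with no added hypothesis. One compactness argument replaces two universal consistency theorems, and $\omega(T\log T)$ samples suffice for $T$ rectangles or balls, in place of $T^4$.
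\end{abstract}

\section{Introduction}

A classifier is vulnerable at every input that lies close to one of its errors. When the input distribution is concentrated, most inputs lie close to any set of noticeable measure, so even a small error rate forces a large adversarial risk \citep{gilmer,curse}. To apply this reasoning to a distribution known only through data, one has to answer a statistical question: \emph{can concentration be recovered from samples?}

\citet{mzme}, cited below as MZME, proposed the following estimator. Among the sets in a collection $\cG(T)$ that contain at least an $\alpha$ fraction of the sample, choose one whose $\eps$-expansion contains the smallest fraction, and report that fraction. Their main result (Theorem~3.5 there) gives conditions for almost sure convergence to the true concentration as $T$ and the sample size grow. Their Theorems~3.8 and~3.10 specialize it to $\ell_\infty$ and $\ell_2$.

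The original argument first proves a finite-sample theorem by following an empirical optimizer and a population optimizer through a chain of probability estimates. This places the estimator between two quantities in which the collection and the mass level both vary with $T$. The limit of each quantity is then replaced, without justification, by an iterated limit.

\shortsection{Contributions}
We never let the collection and the level vary together. For the lower bound we compare with \emph{all} measurable sets, so the collection disappears and no approximation is needed. For the upper bound we \emph{fix} a level above $\alpha$, so only the collection varies. Both comparisons hold on a single event of probability one. This proves the main theorem (Theorem~\ref{thm:main}) from the definitions and the Borel--Cantelli lemma. Appendix~\ref{sec:proof-main} contains the whole argument.

The statement needs one correction. MZME print their approximation condition at the level $\alpha$, but their proof invokes it at nearby levels on both sides. We assume it only along a sequence of levels above $\alpha$, which is less than their proof uses. We do not prove the version with the single level $\alpha$, because it is false. Theorem~\ref{thm:single} gives a counterexample, and shows that this version does hold outside a countable set of levels.

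The $\ell_\infty$ and $\ell_2$ theorems need no correction. We prove them together, for every Borel probability measure and with fewer samples (Theorems~\ref{thm:rect} and~\ref{thm:ball}). The original proofs cite the Vapnik--Chervonenkis (VC) inequality, a bound on the VC dimension of $T$-fold unions, and the universal consistency of histogram rules and of kernel rules. We keep only the first of these four results, and replace the others by a direct count and a finite cover of a compact set. The count also closes a gap in the $\ell_\infty$ case (Remark~\ref{rem:rect}).

\shortsection{Related Work}
The closest work is MZME itself. The two comparisons in our proof are the deterministic idea behind their Theorem~3.3; what changes is the quantities compared and the passage to the limit. Combining complexity penalties with the Borel--Cantelli lemma follows the work of \citet{scott} on minimum volume sets, from which we also take the relaxed mass constraint in Theorem~\ref{thm:single}(c). \citet{prescott} apply the finite-sample theorem of MZME to half spaces, and \citet{zhang} adapt the original convergence proof to a constraint on label uncertainty. We know of no later paper that simplifies or corrects that proof.

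The devices we use in the special cases are classical. Bounding shatter coefficients by counting regions of a parameter space appears in \citet{cover} and \citet{gj}. Approximation by compact sets is standard measure theory, and \citet{pydi} make a related reduction to closed sets for the optimal adversarial risk.

\shortsection{Notation}
Throughout, $(\cX,\mu,d)$ is a metric probability space, $\Pow(\cX)$ is its family of measurable sets, and $\eps\ge0$ is fixed. We write $\Ball(x,r)$ for a closed ball, $\cE_\eps=\bigcup_{x\in\cE}\Ball(x,\eps)$ for the expansion of a set, and $\cG_\eps=\{\cE_\eps:\cE\in\cG\}$ for that of a collection. The empirical measure of a sample $S$ is $\hat\mu_S$. Measures are completed, and as in MZME we take expansions and uniform deviation events to be measurable.\footnote{In Sections~\ref{sec:rect} and~\ref{sec:ball}, with $\Pow(\R^n)$ the Borel sets, this is automatic. These expansions and events are projections of Borel sets, hence universally measurable; see \citet{pydi} for expansions.}

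\section{Robustness and the Concentration Function}

Let $\cE$ be the set on which a classifier disagrees with the ground truth. The classifier's risk is $\mu(\cE)$. Its adversarial risk, the probability that a perturbation of size at most $\eps$ can produce an error, is $\mu(\cE_\eps)$. The concentration function records how small the second number can be, given the first.

\begin{definition}[Concentration Function]
For a probability measure $\nu$ on $\cX$, a level $a\in\R$ and a collection $\cG\subseteq\Pow(\cX)$, let
\[
h(\nu,a,\eps,\cG)=\inf\{\nu(\cE_\eps):\cE\in\cG,\ \nu(\cE)\ge a\}.
\]
The infimum is taken in $[0,1]$, so it is $1$ when no set qualifies. We abbreviate $h(a)=h(\mu,a,\eps,\Pow(\cX))$.
\end{definition}

Thus $1-h(\alpha)$ bounds the robustness of all classifiers with risk at least $\alpha$. The function $h$ is nondecreasing, equal to $0$ for $a\le0$ and equal to $1$ for $a\ge1$. Allowing all real levels therefore does not affect continuity at any point of $[0,1]$.

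\section{Convergence of Empirical Concentration}\label{sec:theory}

This section states the results, and Appendix~\ref{sec:proofs} proves them. We first recall how MZME quantify uniform convergence.

\begin{definition}[Complexity Penalty]
A function $\phi$ with values in $[0,1]$ is a complexity penalty for $\cG$ if, for all probability measures $\nu$ on $\cX$, all $m\in\N$ and all $\delta\in[0,1]$,
\[
\Pr_{S\gets\nu^m}\big[\,|\hat\nu_S(\cE)-\nu(\cE)|\ge\delta\text{ for some }\cE\in\cG\,\big]\le\phi(m,\delta).
\]
\end{definition}

For each $T\in\N$, let $\cG(T)\subseteq\Pow(\cX)$ be a nonempty collection, let $\phi^T$ and $\phi^T_\eps$ be complexity penalties for $\cG(T)$ and $\cG_\eps(T)$, and let $\delta(T)\in[0,1]$. Let $S_T$ consist of $m(T)$ i.i.d.\ samples from $\mu$. Different datasets may depend on each other in any way. Write
\[
h_T(a)=h(\mu,a,\eps,\cG(T)),\qquad \hat h_T(a)=h(\hat\mu_{S_T},a,\eps,\cG(T)).
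\]

\begin{theorem}[Convergence of Concentration]\label{thm:main}
Suppose that $h$ is continuous at $\alpha\in[0,1]$ and that
\begin{enumerate}
\item $\sum_T\phi^T(m(T),\delta(T))<\infty$,
\item $\sum_T\phi^T_\eps(m(T),\delta(T))<\infty$,
\item $\lim_{T\to\infty}\delta(T)=0$,
\item there are levels $a>\alpha$, arbitrarily close to $\alpha$, at which $\lim_{T\to\infty}h_T(a)=h(a)$.
\end{enumerate}
Then $\lim_{T\to\infty}\hat h_T(\alpha)=h(\alpha)$ with probability $1$.
\end{theorem}

\begin{remark}
The continuity assumption, Conditions 1--3 and the conclusion are those of MZME. Their fourth condition is printed as $h_T(\alpha)\to h(\alpha)$, and their Appendix~A.2 applies it with $\alpha$ replaced by each of the levels $\alpha\pm\delta(k)$. A penalty equals $1$ at $\delta=0$, so Condition~1 forces $\delta(k)>0$ for large $k$. The levels $\alpha+\delta(k)$ therefore already give our Condition~4. The next theorem describes what happens if only the printed condition is available.
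\end{remark}

\begin{theorem}[Approximation at a Single Level]\label{thm:single}
Assume Conditions 1--3, and let $A$ be the set of continuity points $\alpha\in[0,1]$ of $h$ at which $h_T(\alpha)\to h(\alpha)$.
\begin{enumerate}
\item[(a)] For $\alpha\in A$, the estimate $\hat h_T(\alpha)$ need not converge, even in probability.
\item[(b)] For all but countably many $\alpha\in A$, we have $\hat h_T(\alpha)\to h(\alpha)$ with probability $1$.
\item[(c)] For every $\alpha\in A$, we have $\hat h_T(\alpha-\delta(T))\to h(\alpha)$ with probability $1$.
\end{enumerate}
\end{theorem}

\subsection{Special Case of $\ell_\infty$}\label{sec:rect}

For $\ell_\infty$ perturbations, MZME search over the following collection.

\begin{definition}[Complement of a Union of Rectangles]
A rectangle in $\R^n$ is a product of $n$ nonempty compact intervals. The collection $\CR(T)$ consists of the sets $\R^n\setminus(R_1\cup\dots\cup R_T)$, where the $R_t$ are rectangles, not necessarily distinct.
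\end{definition}

\begin{theorem}\label{thm:rect}
Let $\mu$ be a Borel probability measure on $(\R^n,\ell_\infty)$, and suppose $m(T)/(T\log T)\to\infty$, as is the case when $m(T)\ge T^4$. If $h$ is continuous at $\alpha\in[0,1]$, then with probability $1$,
\[
\lim_{T\to\infty}h(\hat\mu_{S_T},\alpha,\eps,\CR(T))=h(\alpha).
\]
\end{theorem}

\begin{remark}\label{rem:rect}
The original proof obtains Condition~2 from the inclusion $\CR_\eps(T)\subseteq\CR(T)$, which can fail when rectangles touch. Take $\eps=1$ and let $\cE$ be the complement of $([-4,0]\times[-2,4])\cup([0,4]\times[-4,2])$. The points $(-3,3)$, $(0,0)$ and $(3,-3)$ lie outside $\cE_\eps$. A rectangle containing two of them contains $(0,3)$ or $(0,-3)$, and both of these lie in $\cE_\eps$. Hence $\cE_\eps\notin\CR(2)$. Our proof counts the expansions directly.
\end{remark}

\subsection{Special Case of $\ell_2$}\label{sec:ball}

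For $\ell_2$ perturbations, the candidate error regions are built from balls.

\begin{definition}[Union of Balls]
The collection $\cB(T)$ consists of the unions of $T$ closed Euclidean balls in $\R^n$, not necessarily distinct.
\end{definition}

\begin{theorem}\label{thm:ball}
Let $\mu$ be a Borel probability measure on $(\R^n,\ell_2)$, and suppose $m(T)/(T\log T)\to\infty$. If $h$ is continuous at $\alpha\in[0,1]$, then with probability $1$,
\[
\lim_{T\to\infty}h(\hat\mu_{S_T},\alpha,\eps,\cB(T))=h(\alpha).
\]
\end{theorem}

MZME state both special cases for $m(T)\ge T^4$, and remark in the $\ell_\infty$ case that $T^2$ is attainable.

\section{Conclusion}

The convergence of empirical concentration comes down to two one-sided facts. Uniform convergence and continuity keep the estimate from being too small, and approximation at fixed levels just above the target keeps it from being too large. For rectangles and balls, that approximation follows from the positive gap between two compact sets. Like the original theorems, these results concern the exact empirical optimum, and do not address how closely a heuristic search approaches it.

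\appendix

\section{Proofs of Theorems in Section~\ref{sec:theory}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

\begin{proof}
By Conditions 1 and 2 and the Borel--Cantelli lemma, with probability $1$ the following holds for all large $T$: the measures $\hat\mu_{S_T}$ and $\mu$ differ by at most $\delta=\delta(T)$ on every $\cE\in\cG(T)$ and on its expansion. For such $T$,
\begin{equation}\label{eq:compare}
h(b-\delta)-\delta\ \le\ \hat h_T(b)\ \le\ h_T(a)+\delta\qquad\text{whenever }a\ge b+\delta .
\end{equation}
Indeed, let $\cE\in\cG(T)$. If $\hat\mu_{S_T}(\cE)\ge b$, then $\mu(\cE)\ge b-\delta$, so $\hat\mu_{S_T}(\cE_\eps)\ge\mu(\cE_\eps)-\delta\ge h(b-\delta)-\delta$. If $\mu(\cE)\ge a$, then $\hat\mu_{S_T}(\cE)\ge b$, so $\hat h_T(b)\le\hat\mu_{S_T}(\cE_\eps)\le\mu(\cE_\eps)+\delta$. Taking infima over $\cE$ gives \eqref{eq:compare}.

Now set $b=\alpha$ and fix a level $a>\alpha$ from Condition~4. Since $\delta(T)\to0$, inequality \eqref{eq:compare} applies for all large $T$. Its left side tends to $h(\alpha)$ by continuity, and its right side tends to $h(a)$. So every limit point of $\hat h_T(\alpha)$ lies in $[h(\alpha),h(a)]$. As $a\downarrow\alpha$, this interval shrinks to the point $h(\alpha)$.
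\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

\begin{proof}
(a) Let $\mu$ be uniform on $\cX=[0,1]$, and take
\[
\eps=\tfrac14,\qquad\alpha=\tfrac12,\qquad\cG(T)=\{[0,\tfrac12],\,[0,1]\},\qquad m(T)=2T^4+1,\qquad\delta(T)=1/T.
\]
By Hoeffding's inequality, $\min\{1,2e^{-2m\delta^2}\}$ is a penalty for both $\cG(T)$ and $\cG_\eps(T)$, so Conditions 1--3 hold.

We claim that $h(a)=a+\frac14$ for $0<a\le\frac34$. The set $[0,a]$ attains this value. Conversely, let $\mu(\cE)\ge a$. If $\cE_\eps=\cX$, there is nothing to show. Otherwise pick $z\notin\cE_\eps$, and assume by reflection that $\cE$ has a point to the left of $z$. Then $s=\sup(\cE\cap[0,z])$ is at most $z-\frac14$, so $(s,s+\frac14)\subseteq\cE_\eps\setminus\cE$. This proves the claim.

Thus $h$ is continuous near $\alpha$ and $h_T(\alpha)=\frac34=h(\alpha)$ for all $T$, so $\alpha\in A$. Since $m(T)$ is odd, with probability exactly $\frac12$ fewer than half of the samples fall in $[0,\frac12]$, and then $\hat h_T(\alpha)=1$. Otherwise $\hat h_T(\alpha)$ equals $\hat\mu_{S_T}([0,\frac34])$, which tends to $\frac34$ almost surely. For independent datasets the estimate therefore has no limit in probability, and under any dependence it does not converge in probability to $h(\alpha)$.

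(b) If $\alpha\in A$ violates Condition~4, then some nonempty interval $(\alpha,\alpha+r)$ misses $A$. These intervals are disjoint for distinct $\alpha$, so there are only countably many. Theorem~\ref{thm:main} applies at every other point of $A$.

(c) Use \eqref{eq:compare} with $a=\alpha$ and $b=\alpha-\delta(T)$. Both bounds tend to $h(\alpha)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:rect} and~\ref{thm:ball}}

For a collection $\cA$, let $s(\cA,m)$ be the largest number of distinct subsets that its members cut out of $m$ points. We use the inequality of \citet{vc} in the form of Theorem~12.5 of \citet{dgl}.

\begin{lemma}[VC Inequality]\label{lem:vc}
For a collection $\cA$ of Borel subsets of $\R^n$, a Borel probability measure $\nu$, and $\delta>0$,
\[
\Pr_{S\gets\nu^m}\Big[\sup_{\cE\in\cA}|\hat\nu_S(\cE)-\nu(\cE)|>\delta\Big]\le8\,s(\cA,m)\,e^{-m\delta^2/32}.
\]
\end{lemma}

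The right side is continuous in $\delta$, so the bound also holds with $\ge\delta$ in the event. Its minimum with $1$ is therefore a complexity penalty.

\begin{proof}[Proof of Theorems~\ref{thm:rect} and~\ref{thm:ball}]
Let $\cG(T)$ be $\CR(T)$ for $\ell_\infty$ and $\cB(T)$ for $\ell_2$. We check the conditions of Theorem~\ref{thm:main}.

\shortsection{Conditions 1--3}
We claim that for every $\eps\ge0$,
\begin{equation}\label{eq:count}
s(\cG_\eps(T),m)\le(4m+4T)^{2nT}.
\end{equation}
The case $\eps=0$ covers $\cG(T)$ itself. Fix $m$ points of $\R^n$.

For rectangles, a point $x$ lies outside $\cE_\eps$ exactly when the $T$ rectangles together cover the cube $\Ball(x,\eps)$. In each coordinate, record the order, with ties, of the $2m$ cube endpoints and the $2T$ rectangle endpoints. These records determine which cubes are covered: two systems of rectangles with the same records are carried to one another by a product of increasing bijections of $\R$ that maps each cube onto itself. Inserting the $2nT$ rectangle endpoints one at a time, we have fewer than $4m+4T$ positions for each. This gives \eqref{eq:count}.

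For balls, $x\in\Ball(u,r)$ means $\|x\|_2^2-2\langle x,u\rangle+c\le0$ with $c=\|u\|_2^2-r^2$, which is an affine inequality in $(u,c)\in\R^{n+1}$. The truth values of $m$ affine inequalities divide $\R^p$ into at most $(m+1)^p$ convex regions. This is clear if $m=0$ or $p=0$. In general, the last inequality splits only regions that meet its boundary hyperplane, so induction gives at most $m^p+m^{p-1}\le(m+1)^p$ regions. Hence one ball cuts out at most $(m+1)^{n+1}$ subsets, and a union of $T$ balls cuts out at most $(m+1)^{(n+1)T}$. Expansion only adds $\eps$ to each radius, so \eqref{eq:count} follows.

Take the penalties given by Lemma~\ref{lem:vc} and, with $m=m(T)$, choose
\[
\delta(T)^2=\min\Big\{1,\ \frac{32}{m}\big(2nT\log(4m+4T)+T\big)\Big\}.
\]
Since $m/(T\log T)\to\infty$, we have $\delta(T)\to0$. By \eqref{eq:count}, both penalties are at most $8e^{-T}$ for large $T$, so they are summable.

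\shortsection{Condition 4}
Let $a<b$ and $0<\eta<b-a$, and let $\cE$ be any measurable set with $\mu(\cE)\ge b$. By inner regularity, there are compact sets $K\subseteq\cE$ and $L\subseteq\R^n\setminus\cE_\eps$ with
\[
\mu(K)\ge a,\qquad\mu(L)\ge1-\mu(\cE_\eps)-\eta.
\]
Every distance from a point of $K$ to a point of $L$ exceeds $\eps$. We use only this separation and the two mass bounds, so we may make both sets nonempty by adding distant points. By compactness, there is $\rho>0$ such that all these distances exceed $\eps+\rho$.
\begin{itemize}
\item For $\ell_2$, cover $K$ by finitely many balls $\Ball(x_t,\rho)$ with $x_t\in K$, and let $\cF=\bigcup_t\Ball(x_t,\rho)$.
\item For $\ell_\infty$, cover $L$ by finitely many cubes $\Ball(y_t,\rho)$ with $y_t\in L$, and let $\cF=\R^n\setminus\bigcup_t\Ball(y_t,\eps+\rho)$.
\end{itemize}
In both cases $K\subseteq\cF$, and $\cF_\eps\cap L=\emptyset$ by the triangle inequality. Repeating a ball or a cube shows that $\cF\in\cG(T)$ for all large $T$, and then
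\[
h_T(a)\le\mu(\cF_\eps)\le1-\mu(L)\le\mu(\cE_\eps)+\eta.
\]
As $\cE$ and $\eta$ were arbitrary, $\limsup_T h_T(a)\le h(b)$ for all $b>a$. Since also $h_T(a)\ge h(a)$, we get $h_T(a)\to h(a)$ at every continuity point $a$ of $h$. These points are dense in $\R$ because $h$ is monotone, so Condition~4 holds.
\end{proof}

\end{document}
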